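# Stationarity Region and Tail Index of the Network HEAVY Model on Large Sparse Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies strict stationarity of the network HEAVY and network GARCH models with i.i.d. innovations as the number of assets grows. The results use a convex function $\Lambda$ built from finite neighbourhoods of the network. For networks of bounded degree with finitely many mutually accessible types of assets, the top Lyapunov exponent converges to $\inf_{0<p\le1}\Lambda(p)/p$, even when neighbourhoods grow exponentially. For vertex-transitive networks of any size and degree, the exponent is determined to any given accuracy by a neighbourhood whose radius does not depend on the network. For arbitrary networks of bounded out-degree on which the infimum is negative, the uniform tail index of volatility is $\sup\{q:\Lambda(q)<0\}$. For arbitrary undirected networks of bounded degree, we characterize when the stationarity region exceeds the usual region $\alpha+\lambda+\beta<1$ by a margin that does not vanish.

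*MOS subject classification:* 62M10, 60G10, 60K37

## 1 Introduction

Volatility models are usually estimated and applied under a stationarity condition. For the GARCH model of Bollerslev (1986), the exact condition is well understood. Nelson (1990) showed that strict stationarity extends beyond the region where the mean of volatility is finite. Bougerol and Picard (1992) characterized it by the sign of a Lyapunov exponent, and the theorem of Kesten (1973) describes the tails. All these results concern a fixed dimension.

Network models were designed for large cross-sections. Zhu et al. (2017) introduced the network vector autoregression, and Zhou et al. (2020) the network GARCH model. Yuan, Li and Wang (2022) combined this structure with the high-frequency-based volatility (HEAVY) model of Shephard and Sheppard (2010). Song (2026) developed a related realized GARCH–Itô model.

Yuan, Li and Wang present $\alpha+\lambda+\beta<1$, for the coefficients of the realized-measure equation, as necessary and sufficient for strict stationarity. This is in fact the condition for a finite mean, and on a finite network it is never necessary (Remark 1). The Lyapunov criterion is exact, but it involves an infinite product of $N\times N$ random matrices. It does not tell us how the stationarity region depends on the network, or what remains of it when $N$ is large.

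The matrix product is the partition function of a directed polymer, and the Lyapunov exponent is its free energy. For multiplicative cascades, where paths that separate never meet again, the free energy is an infimum of fractional moment exponents (Kahane and Peyrière, 1976; Derrida and Spohn, 1988). Cook and Derrida (1990) applied this picture nonrigorously to large sparse random matrices. Comets and Vargas (2006, Theorem 3.6), the closest earlier work, proved such a formula on $\mathbb Z^d$. Their proof needs the number of reachable sites to grow subexponentially, which fails for typical sparse networks. Cosco, Seroussi and Zeitouni (2021) and Kajino, Konishi and Nakashima (2020) gave conditions and bounds on other graphs, and Junk and Lacoin (2025) proved that the disorder transition on $\mathbb Z^d$ is sharp. We know of no published formula that covers general networks with both exponential growth and repeated meetings of paths.

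The present paper adds four results. First, the limit of the Lyapunov exponent is identified for locally homogeneous networks of bounded degree, with no growth restriction. Secondly, for vertex-transitive networks the exponent is enclosed between two finite-horizon bounds whose gap vanishes uniformly in size and degree. Thirdly, for arbitrary networks of bounded out-degree, the tail index is found throughout the region where our stationarity criterion holds. Fourthly, for arbitrary undirected networks of bounded degree, we decide when the usual condition describes the stationarity boundary asymptotically.

The main tool is an inequality for fractional moments of disjoint pairs of paths. Its proof adapts the splitting argument of van den Berg and Kesten (1985). See Junk (2020) for other concave comparisons of partition functions, and Ganguly, Hegde and Zhang (2025) for inequalities on disjoint integrable polymers. From it we derive bounds in the spirit of Aizenman and Newman (1984) and Evans and Derrida (1992), one forward and one backward in time.

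Section 2 describes the model, and Section 3 states the results. Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Network HEAVY model

Consider $N$ assets with adjacency matrix $A=(a_{ij})$, where $a_{ij}\in\{0,1\}$, $a_{ii}=0$ and $d_i=\sum_ja_{ij}\ge1$. Links may be directed. Put $W=(a_{ij}/d_i)$. The conditional variance $h_{it}$ of the return and the conditional mean $\mu_{it}$ of the realized measure ${\rm RM}_{it}=\epsilon_{it}\mu_{it}$ satisfy

$$h_{it}=\omega_r+\alpha_r{\rm RM}_{i,t-1}+\lambda_r\sum_jW_{ij}{\rm RM}_{j,t-1}+\beta_rh_{i,t-1},\tag{2.1}$$

$$\mu_{it}=\omega+\alpha{\rm RM}_{i,t-1}+\lambda\sum_jW_{ij}{\rm RM}_{j,t-1}+\beta\mu_{i,t-1}.\tag{2.2}$$

All coefficients are positive, and $\beta_r<1$. Equation (2.1) is a stable linear filter of the realized measures, so we study (2.2). With squared returns in place of ${\rm RM}_{it}$, (2.2) is the network GARCH model. The following assumption is in force throughout. It covers gamma, lognormal and squared Gaussian innovations.

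**Assumption 1.** The $\epsilon_{it}$ are i.i.d. across $i$ and $t$, positive and nondegenerate, with mean one. All their positive moments are finite, and $\mathrm E\epsilon^{-s_0}<\infty$ for some $s_0>0$.

Write $\rho=\alpha+\lambda+\beta$ and

$$M_t=\beta I+(\alpha I+\lambda W)\,{\rm diag}(\epsilon_{1t},\dots,\epsilon_{Nt}),\qquad Z_{s,t}=M_{s+1}\cdots M_t,\qquad S_{s,t}(i)=\sum_jZ_{s,t}(i,j).$$

Set $Z_t=Z_{0,t}$ and $S_t=S_{0,t}$. Then (2.2) reads $\boldsymbol\mu_t=\omega\mathbf 1+M_{t-1}\boldsymbol\mu_{t-1}$. By Bougerol and Picard (1992), a nonnegative strictly stationary solution exists if and only if

$$\gamma(A)=\lim_{t\to\infty}t^{-1}\mathrm E\log\|Z_t\|=\lim_{t\to\infty}t^{-1}\max_i\mathrm E\log S_t(i)$$

is negative. The second expression follows from Lemma 1 in the Appendix. The solution is then unique, and

$$\mu_{it}\overset d=\omega\sum_{k\ge0}S_k(i).\tag{2.3}$$

**Remark 1.** We have $S_t(i)/S_{t-1}(i)=\beta+(\alpha+\lambda)\sum_j\pi_j\epsilon_{jt}$, where the probability vector $\pi$ depends only on earlier innovations. The expected logarithm is concave and symmetric in $\pi$. Hence

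$$\gamma(A)\le\mathrm E\log\Big\{\beta+\frac{\alpha+\lambda}N\sum_{j=1}^N\epsilon_{j1}\Big\}<\log\rho .$$

Every finite network is therefore strictly stationary at $\rho=1$ and slightly beyond.

**Remark 2.** Let $Q_{t,p}(i,j)=\mathrm E Z_t(i,j)^p$. For $0<p\le1$, subadditivity of $x\mapsto x^p$ gives $Q_{s+t,p}\le Q_{s,p}Q_{t,p}$ entrywise. Concavity of the logarithm shows that $\min_i\mathrm E\log S_t(i)$ is superadditive in $t$. Thus, with ${\rm spr}$ denoting the spectral radius,

$$\frac1t\min_i\mathrm E\log S_t(i)\le\gamma(A)\le\frac1{pt}\log{\rm spr}(Q_{t,p})\le\frac1{pt}\log\max_i\sum_jQ_{t,p}(i,j).\tag{2.4}$$

The outer bounds involve only $t$ days and neighbourhoods of radius $t$. The question is whether they approach each other at a horizon that does not grow with $N$.

## 3 Stationarity region and tail index

Let $A_1,A_2,\dots$ be a sequence of networks with common parameters. We call it *uniformly stationary* if the stationary solution exists for all large $n$ and

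$$\lim_{x\to\infty}\limsup_{n\to\infty}\max_iP(\mu_{it}>x)=0.$$

**Assumption 2.** All out-degrees are at most $d$, where $d$ does not depend on $n$.

**Assumption 3.** The in-degrees are also at most $d$, and each asset has one of $K$ types, where $K$ does not depend on $n$. From each asset, every type can be reached by following at most $K$ links. For each $R$ and all large $n$, the rooted neighbourhood of radius $R$ of an asset, with links followed in either direction, is determined up to isomorphism by its type and does not depend on $n$.

Assumption 3 is used only where stated. It covers growing rings and tori, regular networks of growing girth, and lifts of growing girth of any connected undirected network. Every vertex-transitive sequence of bounded degree has a subsequence that satisfies it.

Under Assumption 2, define for $p>0$

$$m_t(p)=\limsup_{n\to\infty}\max_i\sum_j\mathrm EZ_t(i,j)^p,\qquad\Lambda(p)=\limsup_{t\to\infty}\frac{\log m_t(p)}t,\qquad\Gamma=\inf_{0<p\le1}\frac{\Lambda(p)}p.\tag{3.1}$$

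The function $\Lambda$ is finite and convex, $\Lambda(1)=\log\rho$, and $\log\beta\le\Gamma\le\log\rho$. For $p\le1$, Remark 2 shows that $t^{-1}\log m_t(p)$ converges to its infimum. So $\Gamma<0$ holds exactly when $m_t(p)<1$ for some finite $t$ and some $p\le1$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(i) If $\Gamma<0$, the sequence is uniformly stationary.*

*(ii) If Assumption 3 also holds, then*

$$\lim_{n\to\infty}\gamma(A_n)=\inf_{0<p\le1}\frac{\Lambda(p)}p.\tag{3.2}$$

*In particular, if $\Gamma>0$, then for all large $n$ there is no stationary solution.*

*(iii) Without Assumption 3, $\Gamma>0$ still excludes uniform stationarity if the infimum in (3.1) is not attained, is attained at $p=1$, or is attained at a point where $\Lambda$ is differentiable.*

Multiplying $(\alpha,\lambda,\beta)$ by $c$ adds $\log c$ to $\Gamma$. Under Assumption 3, the limiting boundary on this ray therefore lies at $c=e^{-\Gamma}$. Example 4 shows that the extra conditions in (ii) and (iii) cannot simply be removed.

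The next result needs no degree bound.

**Theorem 2.** *Suppose that Assumption 1 holds. For every $\delta>0$ there is a horizon $t$, depending only on $\delta$, $(\alpha,\lambda,\beta)$ and the law of $\epsilon$, such that every vertex-transitive network satisfies*

$$\frac1t\mathrm E\log S_t(i)\le\gamma(A)\le\inf_{0<p\le1}\frac1{pt}\log\sum_j\mathrm EZ_t(i,j)^p\le\frac1t\mathrm E\log S_t(i)+\delta .$$

Thus two vertex-transitive networks that look alike within distance $t$ have exponents within $\delta$ of each other, whatever their sizes.

We turn to the tail index, by which we mean the critical order for finite moments. Let $V_t$ be the upper limit, over $n$, of the largest number of assets reachable from one asset within $t$ steps. Put

$$v=\limsup_{t\to\infty}t^{-1}\log V_t,\qquad\ell=\min\{\log\beta,\ \mathrm E\log(\lambda\epsilon/d)\}.$$

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and $\Gamma<0$. Let $\kappa=\sup\{q>0:\Lambda(q)<0\}$.*

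*(i) $\limsup_n\max_i\mathrm E\mu_{it}^q$ is finite for $0<q<\kappa$ and infinite for $q>\kappa$.*

*(ii) Under Assumption 3, if $q>\kappa$, then $\mathrm E\mu_{it}^q=\infty$ for every asset and all large $n$. Hence the tail indices of the individual networks converge to $\kappa$.*

*(iii) $\kappa\ge v/|\ell|$.*

For a single asset, the tail index falls to zero as the stationarity boundary is approached. Part (iii) shows that this warning sign is lost when neighbourhoods grow exponentially.

Finally, we return to the condition $\rho<1$. Put $\bar Z_t=\rho^{-t}Z_t$ and

$$I_t(i)=\sum_j\mathrm E\{\bar Z_t(i,j)\log\bar Z_t(i,j)\}.$$

This quantity depends on $(\alpha,\lambda,\beta)$ only through their proportions. On $\mathbb Z^d$, its sign appears in Comets and Vargas (2006, Remark 3.5). For a set $U$ of assets, let $\partial U$ be the set of links joining $U$ to its complement.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and that the networks are undirected. Then $\limsup_n\gamma(A_n)<\log\rho$ if and only if there are $t\ge1$, $\delta>0$ and $L\in(0,\infty)$ such that, for all large $n$ and every set $U$ of assets,*

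$$\sum_{i\in U}d_iI_t(i)\ge\delta|U|-L|\partial U|.\tag{3.3}$$

No homogeneity is assumed here. Condition (3.3) asks that $I_t$ be positive on average over every group of assets with few outside links. When it holds, stationarity extends beyond $\rho=1$ by a fixed margin. When it fails, every $\rho>1$ on the same ray leaves infinitely many of the networks without a stationary solution.

## 4 Network examples

The claims in Examples 2–4 are proved at the end of the Appendix.

**Example 1** (Dense networks). If $\min_id_i\to\infty$, then $\gamma(A_n)\to\log\rho$ for any arrangement of the links, by Lemma 6 and (2.4). This covers sector networks in which all sectors grow. It also gives convergence in probability for the dyad independence and stochastic block designs of Yuan, Li and Wang (2022).

**Example 2** (Sparse random networks). For $d\ge2$, let $\Gamma_d$ be the value of (3.2) for undirected $d$-regular networks of growing girth. Every undirected $d$-regular network has $\gamma(A)\le\Gamma_d$. If, for each $R$, the proportion of assets whose $R$-neighbourhood is not a tree tends to zero, then $\gamma(A_n)\to\Gamma_d$. For random regular networks this gives convergence in probability.

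Let $\Gamma_d^{\to}$ be the corresponding value for directed networks with all in- and out-degrees equal to $d$ and growing undirected girth. Every sequence satisfying Assumption 2 is uniformly stationary if $\Gamma_d^\to<0$. Uniform stationarity fails for $\Gamma_d^\to>0$ if, for each $R$, infinitely many networks contain an asset whose outgoing links form a complete $d$-ary tree to depth $R$. This happens almost surely when assets independently draw an out-degree from a fixed law on $\{1,\dots,d\}$ that charges $d$, and then choose their neighbours uniformly.

**Example 3** (Finite variance up to the boundary). Under Assumption 2, let $\sigma^2={\rm var}(\epsilon)$, $B=\mathrm EM_1/\rho$ and $G=(\alpha I+\lambda W)/\rho$. Define

$$c_t=\limsup_n\max_i\sum_j(B^tG)(i,j)^2,\qquad\mathcal R=\sigma^2\sum_{t\ge0}c_t.$$

If $\mathcal R<1$, the sequence is uniformly stationary if and only if $\rho<1$, and then $\kappa>2$.

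For instance, take undirected $10$-regular networks of growing girth. Let $(\alpha,\lambda,\beta)$ be proportional to $(0.1,0.1,0.5)$, values used in the simulations of Yuan, Li and Wang (2022). Then $\mathcal R\le8\sigma^2/17$, so the conclusion holds whenever $\sigma^2\le2$. This includes the Gaussian network GARCH model.

**Example 4** (Two separate markets). Let $A_n$ be the disjoint union of a $3$-regular network of growing girth and a fixed complete network. For suitable lognormal innovations, parameters and size of the complete network, the sequence is uniformly stationary although $\Gamma>0$. Only the accessibility requirement of Assumption 3 is violated.

## 5 Conclusion

For large locally homogeneous networks of bounded degree, the function $\Lambda$ determines both the stationarity boundary and the tail index of the network HEAVY model. The sufficient condition $\Gamma<0$ and the uniform moment threshold need only bounded out-degrees. On undirected networks of bounded degree, (3.3) decides whether the usual condition is conservative in the limit.

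Several questions remain open. We do not settle the case $\Gamma=0$ in general, and Theorem 2 gives no explicit horizon. Our proofs also use independence of the innovations across assets, so common shocks need a separate treatment.

## Appendix

We first fix notation. Positive constants $c,C$ may change from line to line, but never depend on $n$ or on the asset. Write $|z|_p=(\sum_j|z_j|^p)^{1/p}$, and let $\mathcal F_s$ be generated by the innovations of days $1,\dots,s$.

A *path* $x=(x_s,\dots,x_t)$ either waits or follows a link at each step. Its weight is $w(x)=\prod_{u=s+1}^tM_u(x_{u-1},x_u)$, and $Z_{s,t}(i,j)$ is the total weight of the paths from $i$ to $j$. The factor for day $u$ is an affine function of $\epsilon_{x_uu}$ with nonnegative coefficients. Under Assumption 2 its expected logarithm is at least $\ell$.

Under Assumption 2, put

$$g_t(p)=\limsup_n\max_i\mathrm ES_t(i)^p,\quad f_t=\limsup_n\max_i\mathrm E\log S_t(i),\quad\underline\gamma=\liminf_t\frac{f_t}t,\quad b(p)=\frac{\Lambda(p)}p.$$

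The function $b$ is convex in $1/p$.

The part of a network reachable from an asset in $t$ steps has finitely many possible shapes. For large $n$, only shapes that recur infinitely often appear. Given a horizon $t$, we always take $n$ this large. The maxima defining $m_s$, $g_s$ and $f_s$ for $s\le t$ are then bounded by their upper limits, and each upper limit is attained for infinitely many $n$.

The first lemma is a standard concentration bound (Comets, Shiga and Yoshida, 2003; Liu and Watbled, 2009).

**Lemma 1.** *There are $u_0,C_0>0$, depending only on the law of $\epsilon$, with the following property. For every network, asset $i$ and positive vector $y$, the variable $F=\log(Z_ty)_i$ satisfies $\mathrm Ee^{u(F-\mathrm EF)}\le e^{C_0u^2t}$ for $|u|\le u_0$. Consequently $P(|F-\mathrm EF|\ge\delta t)\le2e^{-c(\delta)t}$, where $c(\delta)>0$ for $\delta>0$.*

*Proof.* Let $F^{(s)}$ be $F$ with all innovations of day $s$ replaced by one, and put $L_s=F-F^{(s)}$. Given the other days, $e^{L_s}$ is a fixed convex combination of $1$ and the $\epsilon_{js}$. So $e^{L_s}$ and $e^{-s_0L_s}$ have conditional means at most $1$ and $\mathrm E\epsilon^{-s_0}$, respectively.

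The martingale increments of $F$ are $\xi_s=\mathrm E(L_s|\mathcal F_s)-\mathrm E(L_s|\mathcal F_{s-1})$. Jensen's inequality gives $\mathrm E(e^{c|\xi_s|}|\mathcal F_{s-1})\le C$. By Taylor expansion, $\mathrm E(e^{u\xi_s}|\mathcal F_{s-1})\le e^{C_0u^2}$ for small $|u|$. Iterate over $s$, and apply Markov's inequality for the last claim. ∎

**Lemma 2.** *Let $\Pi,\Pi'$ be finite sets of paths with total weights $Z,Z'$. Let $D=\sum w(x)w(x')$, where the sum is over the pairs in $\Pi\times\Pi'$ that use no common innovation. Then $\mathrm ED^p\le\mathrm EZ^p\,\mathrm EZ'^p$ for $0<p\le1$. The same holds conditionally on some of the innovations, which the two paths may then share.*

*Proof.* Let $\epsilon'$ be an independent copy of the innovations. In the weight of the second path, replace $\epsilon_{js}$ by $\epsilon'_{js}$, one site $(j,s)$ at a time. No admissible pair uses a site twice. Given all other variables, one replacement therefore changes the sum from

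$$c_0+(c_1+c_2)\epsilon_{js}\qquad\text{to}\qquad c_0+c_1\epsilon_{js}+c_2\epsilon'_{js},$$

with $c_0,c_1,c_2\ge0$. The second variable is a convex combination of two copies of the first. By concavity its $p$-th moment is at least as large. After all replacements, drop the restriction on the pairs and use independence. ∎

**Lemma 3.** *Let Assumptions 1–3 hold and $p>0$. For $t\ge K$ and large $n$, every asset satisfies*

$$\sum_jQ_{t,p}(i,j)\ge e^{pK\ell}m_{t-K}(p),\quad\mathrm ES_t(i)^p\ge e^{pK\ell}g_{t-K}(p),\quad\mathrm E\log S_t(i)\ge f_{t-K}+K\ell .$$

*For $t\ge0$ and large $n$, every column sum of $Q_{t,p}$ is at most $(d+1)^Km_t(p)$.*

*Proof.* For large $n$, all these quantities depend only on the type of the asset. From $i$, choose a path $x$ of exactly $K$ steps to an asset $k$ of a maximizing type. Then $Z_t(i,j)\ge w(x)Z_{K,t}(k,j)$. The two factors are independent and $\mathrm E\log w(x)\ge K\ell$, which gives the three lower bounds.

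Each asset is reached within $K$ steps from at most $(d+1)^K$ assets. Each type therefore contains at least $N(d+1)^{-K}$ assets. The entries of $Q_{t,p}$ sum to at most $Nm_t(p)$, and the last claim follows. ∎

For $1<r\le2$ and $0<p\le1/r$, put

$$H_t(p,r)=\sum_{s=0}^tm_s(pr)\,m_{t-s}(p)^r=\exp\big[t\max\{\Lambda(pr),r\Lambda(p)\}+o(t)\big].\tag{A1}$$

**Lemma 4.** *(i) Under Assumptions 1 and 2, $\mathrm E\{\sum_jZ_t(i,j)^p\}^r\le H_t(p,r)$.*

*(ii) Under Assumptions 1–3, let $Y=\sum_ky_kS_t(k)^p$ with constants $y_k\ge0$. Then*

$$\mathrm EY^r\le(\mathrm EY)^r+CH_t(p,r)\sum_ky_k^r,$$

*where $C$ does not depend on $t$ or $y$.*

*Proof.* (i) Split a pair of paths from $i$ at its last meeting, at asset $k$ on day $s$. This gives

$$Z_t(i,j)Z_t(i,j')=\sum_{s=0}^t\sum_kZ_s(i,k)^2D_{s,k}(j,j'),$$

where $D_{s,k}(j,j')$ is the total weight of pairs from $k$ to $j$ and $j'$ that do not meet after day $s$. The variable $U_{s,k}=\sum_{j,j'}D_{s,k}(j,j')^p$ is independent of $\mathcal F_s$. By Lemma 2, its mean is at most $m_{t-s}(p)^2$. Subadditivity of the powers $p$ and $r/2$ yields

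$$\Big\{\sum_jZ_t(i,j)^p\Big\}^r\le\sum_{s,k}Z_s(i,k)^{pr}U_{s,k}^{r/2}.$$

Take expectations and apply Jensen's inequality to $U_{s,k}^{r/2}$.

(ii) Now split a pair of paths from $k$ and $k'$ at its first meeting:

$$S_t(k)S_t(k')=D'(k,k')+\sum_{s=0}^t\sum_jD'_{s,j}(k,k')S_{s,t}(j)^2.$$

Here $D'$ is the weight of pairs that never meet. The term $D'_{s,j}$ is the weight up to day $s$ of pairs that first meet at $j$ on that day. Let $U$ and $U'_{s,j}$ be the sums over $k,k'$ of $y_ky_{k'}D'(k,k')^p$ and $y_ky_{k'}D'_{s,j}(k,k')^p$. As before,

$$Y^r\le U^{r/2}+\sum_{s,j}(U'_{s,j})^{r/2}S_{s,t}(j)^{pr},$$

and Lemma 2 gives $\mathrm EU^{r/2}\le(\mathrm EY)^r$.

For $s\ge1$, the pairs in $D'_{s,j}$ share only $\epsilon_{js}$. Since $Z_s(k,j)$ is affine in this variable with nonnegative coefficients,

$$\mathrm E\{Z_s(k,j)^p\mid\epsilon_{js}\}\le\frac{\max(1,\epsilon_{js})^p}{P(\epsilon\ge1)}\,Q_{s,p}(k,j).$$

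The conditional form of Lemma 2 now gives $\mathrm E(U'_{s,j})^{r/2}\le C\{\sum_ky_kQ_{s,p}(k,j)\}^r$. For $s=0$ this bound is immediate. By Hölder's inequality and Lemma 3,

$$\sum_j\Big\{\sum_ky_kQ_{s,p}(k,j)\Big\}^r\le\sum_j\Big\{\sum_kQ_{s,p}(k,j)\Big\}^{r-1}\sum_ky_k^rQ_{s,p}(k,j)\le Cm_s(p)^r\sum_ky_k^r.$$

Finally, $S_{s,t}(j)$ is independent of $U'_{s,j}$, and $\mathrm ES_{s,t}(j)^{pr}\le m_{t-s}(pr)$ because $pr\le1$. Sum over $s$. ∎

**Lemma 5.** *Let Assumptions 1 and 2 hold.*

*(i) If $q\le1$ and $b(p)\le b(q)$ for some $p\in[q/2,q)$, then $t^{-1}\log g_t(q)\to\Lambda(q)$.*

*(ii) If $q>1$, then $\limsup_tt^{-1}\log g_t(q)=\max\{q\log\rho,\Lambda(q)\}$.*

*Proof.* Write $z_t$ for the $i$-th row of $Z_t$.

(i) The case $q=1$ and the bound $g_t(q)\le m_t(q)$ are clear. For $q<1$, interpolation gives $|z|_q\le|z|_p^\vartheta|z|_1^{1-\vartheta}$ for some $\vartheta\in(0,1)$. By Hölder's inequality and Lemma 4(i),

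$$m_t(q)\le H_t(p,q/p)^\vartheta g_t(q)^{1-\vartheta}.$$

The hypothesis and (A1) give $H_t(p,q/p)=e^{t\Lambda(q)+o(t)}$, which proves (i).

(ii) The lower bound follows from $g_t(q)\ge\max\{\rho^{qt},m_t(q)\}$. For the upper bound we use martingale increments; compare Junk (2022). We have

$$S_s(i)-\rho S_{s-1}(i)=\sum_jy_j(\epsilon_{js}-1),\qquad y=z_{s-1}(\alpha I+\lambda W)\le\mathrm E(z_s|\mathcal F_{s-1}).$$

Let $x_s=\|S_s(i)\|_{L^q}$. The Marcinkiewicz–Zygmund and Jensen inequalities give

$$x_s\le\rho x_{s-1}+C\big\|\,|z_s|_{\min(q,2)}\big\|_{L^q}.$$

For $q>2$, interpolation and Young's inequality give $C|z|_2\le\delta|z|_1+C_\delta|z|_q$ for any $\delta\in(0,1)$. So in all cases

$$(1-\delta)x_s\le\rho x_{s-1}+C_\delta m_s(q)^{1/q}.$$

Iterate this inequality and let $\delta\downarrow0$. ∎

**Lemma 6.** *If $\min_id_i\to\infty$, then for each $t\ge1$,*

$$\liminf_n\min_i\mathrm E\log S_t(i)\ge\log(\lambda\rho^{t-1}).$$

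*Proof.* Let $Y\le S_t(i)$ be the weight of the paths whose first step follows a link, so that $\mathrm EY=\lambda\rho^{t-1}$. Their normalized mean weights define a random walk. At each positive time, it occupies any given asset with probability at most $1/\min_jd_j$. Two independent copies therefore meet during days $1,\dots,t$ with probability at most $t/\min_jd_j$.

Paths that do not meet have independent weights. Any two paths satisfy $\mathrm Ew(x)w(x')\le(\mathrm E\epsilon^2)^t\,\mathrm Ew(x)\,\mathrm Ew(x')$. Hence ${\rm var}(Y)\to0$ uniformly in $i$. Since $S_t(i)\ge\beta^t$, the claim follows. ∎

**Lemma 7.** *Let $A$ be undirected with degrees at most $d$, and let $\gamma'>\gamma(A)$. There is a vector $\psi$ such that $|\psi_i-\psi_j|\le\gamma'-\ell$ for linked assets, and*

$$\mathrm E\log\sum_jZ_t(i,j)e^{\psi_j-\psi_i}\le\gamma't\qquad\text{for all }i,t.$$

*Proof.* Let $Y_i=\sum_{k\ge0}e^{-\gamma'k}S_k(i)\ge1$. By Lemma 1 it has a finite moment of some positive order, so $\psi_i=\mathrm E\log Y_i$ is finite. We have $Y_i\ge e^{-\gamma't}\sum_jZ_t(i,j)Y'_j$, where $Y'$ is a copy of $Y$ independent of $Z_t$. The map $y\mapsto\log\sum_jZ_t(i,j)e^{y_j}$ is convex, so Jensen's inequality gives the displayed bound. Taking $t=1$ and keeping one term gives $\psi_j-\psi_i\le\gamma'-\ell$. Exchange $i$ and $j$ for the reverse bound. ∎

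### Proof of Theorem 1

If $\Gamma<0$, choose $t$ and $p\le1$ with $m_t(p)<1$. Remark 2 gives $\gamma(A_n)<0$ and $\mathrm ES_k(i)^p\le Ce^{-ck}$, uniformly in $i$ and large $n$. By (2.3), $\mathrm E\mu_{it}^p\le C$. This proves (i).

We next prove that $\underline\gamma\ge\Gamma$ under the hypotheses of (ii) or (iii). Two facts are used. By Lemma 1, for assets and networks chosen in dependence on $t$,

$$P\{S_t(i)\ge e^{ut-o(t)}\}\ge e^{-o(t)}\quad\Longrightarrow\quad\underline\gamma\ge u.\tag{A2}$$

Also, suppose that $0\le Y'\le Y$, $\mathrm EY'\ge\mathrm EY/2$ and $\mathrm EY^r\le e^{o(t)}(\mathrm EY)^r$ for a fixed $r>1$. Then Hölder's inequality gives

$$P(Y'\ge\mathrm EY/4)\ge e^{-o(t)}.\tag{A3}$$

*Step 1: the infimum is not attained.* Since $b$ is convex in $1/p$, it is then increasing on $(0,1]$. For small $q$, Lemma 1 gives $\log g_t(q)\le qf_t+C_0q^2t$. By Lemma 5(i), $\underline\gamma\ge b(q)-C_0q$. Let $q\downarrow0$.

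From now on let $p^*\in(0,1]$ be a minimizer. Then $b$ is nonincreasing on $(0,p^*]$ and nondecreasing on $[p^*,1]$.

*Step 2: $p^*=1$, or $\Lambda$ is differentiable at $p^*$.* Fix $p<p^*$ and $r=\min(2,p^*/p)$. Choose an asset for which $Y=\sum_jZ_t(i,j)^p$ has mean $m_t(p)$. Since $\Lambda(pr)\le r\Lambda(p)$, Lemma 4(i) gives $\mathrm EY^r\le e^{o(t)}(\mathrm EY)^r$.

The sum $Y$ has at most $(d+1)^t$ nonzero terms, so $Y\le(d+1)^{t(1-p)}S_t(i)^p$. By (A3) and (A2),

$$\underline\gamma\ge b(p)-(1/p-1)\log(d+1).$$

If $p^*=1$, let $p\uparrow1$.

If $p^*<1$, take $p$ to be a point where $\Lambda$ is differentiable, and fix $\delta>0$. Obtain $Y'$ from $Y$ by deleting the terms with $Z_t(i,j)<e^{t\Lambda'(p)-\delta t}$. For small fixed $\eta>0$, the deleted terms have total mean at most

$$e^{\eta t\{\Lambda'(p)-\delta\}}m_t(p-\eta)\le e^{t\Lambda(p)-\eta\delta t/2+o(t)}.\tag{A4}$$

So (A3) applies. If $Y'>0$, then $S_t(i)\ge e^{t\Lambda'(p)-\delta t}$. Using (A2) and letting $\delta\downarrow0$, we get $\underline\gamma\ge\Lambda'(p)$. As $p\uparrow p^*$, this tends to $\Lambda'(p^*)$, which equals $\Gamma$ because $b'(p^*)=0$.

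*Step 3: $p^*<1$ and Assumption 3 holds.* The function $\Lambda$ may have a corner at $p^*$. We use an exponent below $p^*$ on the first part of the horizon and an exponent above $p^*$ on the rest.

Fix points $p_1<p^*<p_2<1$ where $\Lambda$ is differentiable. Take $r\in(1,2]$ with $p_1r\le p^*$ and $p_2r\le1$. For $a=1,2$, put $\Delta_a=\Lambda(p_ar)-r\Lambda(p_a)$. Then $\Delta_1\le0\le\Delta_2$, so some $\tau\in[0,1]$ satisfies

$$\tau\Delta_1+(1-\tau)\Delta_2=0.\tag{A5}$$

For a horizon $T$, let $t=\lfloor\tau T\rfloor$ and $s=T-t$. Choose $i$ attaining $m_t(p_1)$, and define

$$Y=\sum_kZ_t(i,k)^{p_1}S_{t,T}(k)^{p_2}.$$

Lemma 5(i) applies at $p_2$. Together with Lemma 3, it gives

$$\mathrm EY=\exp\{t\Lambda(p_1)+s\Lambda(p_2)+o(T)\}.$$

Apply Lemma 4(ii) conditionally on $\mathcal F_t$, with $y_k=Z_t(i,k)^{p_1}$, and then apply Lemma 4(i). Using (A1), we obtain

$$\begin{aligned}\mathrm EY^r&\le H_t(p_1,r)\,m_s(p_2)^r+Cm_t(p_1r)H_s(p_2,r)\\&\le e^{o(T)}(\mathrm EY)^r\big(1+e^{t\Delta_1+s\Delta_2}\big).\end{aligned}$$

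By (A5), the last factor is bounded.

Obtain $Y'$ by deleting the terms in which

$$Z_t(i,k)<e^{t\Lambda'(p_1)-\delta T}\qquad\text{or}\qquad S_{t,T}(k)<e^{s\Lambda'(p_2)-\delta T}.$$

Their total mean is at most

$$e^{\eta\{t\Lambda'(p_1)-\delta T\}}m_t(p_1-\eta)m_s(p_2)+e^{\eta\{s\Lambda'(p_2)-\delta T\}}m_t(p_1)m_s(p_2-\eta).$$

As in (A4), this is $o(\mathrm EY)$ for small fixed $\eta$. If $Y'>0$, then $\log S_T(i)\ge t\Lambda'(p_1)+s\Lambda'(p_2)-2\delta T$. Using (A3) and (A2) and letting $\delta\downarrow0$, we get

$$\underline\gamma\ge\tau\Lambda'(p_1)+(1-\tau)\Lambda'(p_2).\tag{A6}$$

Divide (A5) by $r-1$, and let $r\downarrow1$ along a sequence on which $\tau$ converges. The limiting $\tau$ satisfies (A6) and

$$\tau p_1\Lambda'(p_1)+(1-\tau)p_2\Lambda'(p_2)=\tau\Lambda(p_1)+(1-\tau)\Lambda(p_2).$$

Finally let $p_1,p_2\to p^*$. The derivatives remain bounded, so this identity forces the right side of (A6) to tend to $\Lambda(p^*)/p^*=\Gamma$.

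*Step 4: conclusion.* Under Assumption 3, Lemma 3 and (2.4) give $\liminf_n\gamma(A_n)\ge(f_{t-K}+K\ell)/t$ for all $t\ge K$. Hence $\liminf_n\gamma(A_n)\ge\Gamma$. The upper bound in (2.4) gives $\limsup_n\gamma(A_n)\le\Gamma$, which proves (ii).

In case (iii), $\underline\gamma\ge\Gamma>0$. By Lemma 1, for each large $t$ there are infinitely many networks with an asset satisfying $P\{S_t(i)\ge e^{\Gamma t/2}\}\ge1/2$. By (2.3), uniform stationarity fails. ∎

### Proof of Theorem 2

The first two inequalities are (2.4). Let $\Delta_t(A)$ be the gap between the two bounds on $\gamma(A)$. By Remark 2, $\Delta_{2t}(A)\le\Delta_t(A)$. If the theorem fails for some $\delta$, there are vertex-transitive networks with $\Delta_{2^n}(A_n)>\delta$. Then $\Delta_{2^k}(A_n)>\delta$ whenever $n\ge k$.

If the degrees tend to infinity, Lemma 6 and the choice $p=1$ give $\limsup_n\Delta_t(A_n)\le t^{-1}\log(\rho/\lambda)$. This is a contradiction for large $t=2^k$.

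Otherwise, a diagonal argument gives a subsequence of bounded degree on which the neighbourhood of each radius is eventually constant. Assumption 3 holds with $K=1$. Along this subsequence,

$$\lim_n\Delta_t(A_n)=\inf_{0<p\le1}\frac{\log m_t(p)}{pt}-\frac{f_t}t.$$

As $t\to\infty$, the upper limit of the right side is at most $\Gamma-\underline\gamma$. By the preceding proof this is at most zero, again a contradiction. ∎

### Proof of Theorem 3

Choose $p_0\le1$ with $\Lambda(p_0)<0$. By convexity, $\Lambda<0$ on $[p_0,\kappa)$ and $\Lambda>0$ on $(\kappa,\infty)$.

For finiteness it suffices to consider $q\in[p_0,\kappa)$. If $q\le1$, the proof of Theorem 1(i) applies. If $q>1$, then $\log\rho=\Lambda(1)<0$, and Lemma 5(ii) gives $g_t(q)<1$ for some $t$. By the conditional Minkowski inequality, $\max_i\|S_k(i)\|_{L^q}$ is submultiplicative in $k$. It therefore decays geometrically, uniformly in large $n$, and (2.3) gives the bound.

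Now let $q>\kappa$. We have $b(p)\le\max\{b(p_0),b(q)\}=b(q)$ for $p\in[p_0,q]$. Lemma 5 shows that $g_t(q)$ is unbounded in $t$. Together with (2.3), this proves (i).

Under Assumption 3, Lemma 3 gives a horizon $t$ such that, for all large $n$,

$$\min_i\mathrm ES_t(i)^q>1\quad\text{if }q\le1,\qquad\min_i\sum_jQ_{t,q}(i,j)>1\quad\text{if }q>1.$$

The first minimum is supermultiplicative in $t$ by concavity of $x^q$, and the second by superadditivity of $x^q$. So $\mathrm ES_{kt}(i)^q\to\infty$ as $k\to\infty$ for every $i$, which proves (ii).

Finally, every $j$ reachable from $i$ within $t$ steps has $Q_{t,p}(i,j)\ge e^{pt\ell}$. Thus $0>\Lambda(p_0)\ge v+p_0\ell$, which proves (iii). ∎

### Proof of Theorem 4

By scaling, assume $\rho=1$. Then $B=\mathrm EM_1$ is a Markov kernel. It is self-adjoint for $\langle x,y\rangle=\sum_id_ix_iy_i$, with spectrum in $[1-2\lambda,1]$, and $1-2\lambda>-1$.

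*Sufficiency.* Constants in this part may depend on $t$, $\delta$ and $L$. Let $x\ge0$ with $\langle x,x\rangle=1$, and let $\mathcal E$ be the sum of $(x_i-x_j)^2$ over the links. The spectral theorem gives $\langle x,B^tx\rangle\le1-c\mathcal E$.

Put $J(i,j)=\mathrm E\{Z_t(i,j)\log Z_t(i,j)\}$. Entrywise and uniformly in $n$,

$$Q_{t,1-\eta}=B^t-\eta J+O(\eta^2),$$

and all three terms vanish between assets at distance more than $t$. Since degrees are bounded, the Cauchy–Schwarz inequality gives

$$\langle x,Jx\rangle\ge\sum_id_iI_t(i)x_i^2-C\sqrt{\mathcal E}.$$

Apply (3.3) to $U=\{i:x_i^2>u\}$ and integrate over $u>0$. This yields

$$\sum_id_iI_t(i)x_i^2\ge\delta\sum_ix_i^2-L\sum_{\rm links}|x_i^2-x_j^2|\ge\delta/d-L\sqrt{2\mathcal E}.$$

Combining these bounds and maximizing over $\mathcal E$, we get

$$\langle x,Q_{t,1-\eta}x\rangle\le1-c\mathcal E-\eta\delta/d+C\eta\sqrt{\mathcal E}+C\eta^2\le1-\eta\delta/d+C'\eta^2.$$

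Take $x$ to be a Perron vector of $Q_{t,1-\eta}$, with $\eta$ small and fixed. Then (2.4) gives $\limsup_n\gamma(A_n)<0$.

*Necessity.* Suppose that $\gamma(A_n)<-\gamma_0<0$ for all large $n$, but that (3.3) fails for every choice of constants. With $c(\cdot)$ from Lemma 1, fix

$$0<\eta<\tfrac12\min\{1,\ \gamma_0,\ c(\gamma_0/2)\}.$$

We take $t$ large, and then $T$ large in dependence on $t$. Unlabelled constants below do not depend on $t$ or $T$.

For fixed $T$, the function $I_T$ is bounded uniformly in $n$. The failure of (3.3) at horizon $T$, with $\delta=1$ and large $L$, therefore gives a network with $\gamma(A)<-\gamma_0$ and a nonempty set $U$ such that

$$\sum_i\pi_iI_T(i)\le1,\qquad|\partial U|\le T^{-2}|U|.$$

Here $\pi$ is the probability on $U$ proportional to $d_i$.

We use the size-biased construction; see Birkner (2004). Define a joint law of a path $X=(X_0,\dots,X_T)$ and the innovations by

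$$\tilde{\mathrm E}F(X,\epsilon)=\sum_x\pi_{x_0}\mathrm E\{w(x)F(x,\epsilon)\}.$$

Under $\tilde P$, the path is a Markov chain with kernel $B$. Given $X$, the innovations are independent, and those off the path keep their original law.

Let $X'$ be the chain in which jumps out of $U$ are replaced by waiting. It is stationary and reversible with law $\pi$. Each step attempts such a jump with probability at most $T^{-2}$. So $X$ and $X'$ can be coupled to agree up to day $T$ with probability at least $1-1/T$.

The array $F_{s,u}=\log Z_{s,u}(X_s,X_u)$ is superadditive, and $\tilde{\mathrm E}F_{0,T}=\sum_i\pi_iI_T(i)\le1$. Its negative parts satisfy $\tilde{\mathrm E}(F_{s,s+1}^-)^2\le d+1$, because $x\log^2x\le1$ on $(0,1]$.

Call a day $s\le T-t$ *quiet* if $F_{s,s+u}\le\eta t$ for all $1\le u\le t$. Let $\theta$ be the probability that day $0$ is quiet. By the Markov property and the coupling, each day is quiet with probability at most $\theta+1/T$.

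Partition $[0,T]$ from the left. From a day $s\le T-t$ that is not quiet, advance by some $u\le t$ with $F_{s,s+u}>\eta t$. From any other day, advance by one. Superadditivity gives

$$F_{0,T}\ge\eta T-\sum_{s<T}\mathbf 1\{s\text{ is quiet or }s>T-t\}\,(\eta+F^-_{s,s+1}).$$

Taking expectations and using the Cauchy–Schwarz inequality, we get $1\ge\eta T-CT(\theta+1/T)^{1/2}-Ct$. For large $T$ it follows that $\theta\ge4c_1$, where $c_1>0$ depends only on $\eta$ and $d$.

Splitting paths at their last meeting with $X$ gives $S_t(X_0)=\sum_{s=0}^tZ_s(X_0,X_s)R_s$. Here $R_s$ is the weight of the paths from $X_s$ that avoid $X$ on days $s+1,\dots,t$. These paths use only innovations off $X$, so $\tilde{\mathrm E}R_s\le1$. Therefore

$$\tilde P\{\text{day }0\text{ is quiet},\ S_t(X_0)>e^{2\eta t}\}\le(t+1)e^{-\eta t}.$$

Take $\psi$ from Lemma 7 with $\gamma'=-\gamma_0$. By reversibility and the inequality $1-x^t\le t(1-x)$ on $[-1,1]$,

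$$\tilde{\mathrm E}(\psi_{X'_t}-\psi_{X'_0})^2\le t\,\tilde{\mathrm E}(\psi_{X'_1}-\psi_{X'_0})^2\le Ct.$$

Chebyshev's inequality and the preceding bounds give, for large $t$ and $T$,

$$\tilde P\{S_t(X_0)\le e^{2\eta t},\ \psi_{X_t}-\psi_{X_0}\ge-\eta t\}\ge2c_1.$$

Let $S'(i)\le S_t(i)$ be the sum of $Z_t(i,j)$ over the $j$ with $\psi_j-\psi_i\ge-\eta t$. By the definition of $\tilde P$, some $i$ satisfies $\mathrm E[S'(i)\mathbf 1\{S_t(i)\le e^{2\eta t}\}]\ge2c_1$. Hence

$$P\{S'(i)\ge c_1\}\ge c_1e^{-2\eta t}.$$

On this event, $\log\sum_jZ_t(i,j)e^{\psi_j-\psi_i}\ge\log c_1-\eta t\ge-\gamma_0t/2$. By Lemma 7, the mean of this logarithm is at most $-\gamma_0t$. Lemma 1 therefore bounds the probability by $2e^{-c(\gamma_0/2)t}$. For large $t$ this contradicts the choice of $\eta$. ∎

### Proofs for Section 4

*Example 2.* Unfold the network from asset $i$. In the undirected case use its universal cover, the $d$-regular tree. In the directed case use the tree of directed walks from $i$. Paths lift uniquely, so for $p\le1$,

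$$\sum_jZ_t(i,j)^p\le\sum_k\tilde Z_t(k)^p,$$

where $\tilde Z_t(k)$ is the weight of the lifted paths ending at tree vertex $k$. A path meets at most one copy of an asset on each day. As in Lemma 2, giving the copies independent innovations can only increase $\mathrm E\tilde Z_t(k)^p$.

In the undirected case, (2.4) now gives $\gamma(A)\le\Gamma_d$. In the directed case, let $k$ have depth $u$. Then $\tilde Z_t(k)$ is the product of the inverse out-degrees of its ancestors and a variable whose law depends only on $u$ and $t$. The $p$-th powers of these products sum to at most $d^{u(1-p)}$, with equality for the $d$-ary tree. Hence $\Gamma\le\Gamma_d^\to$, and Theorem 1(i) applies. If complete trees of every depth recur, then $f_t$ is at least its value on that tree. So $\underline\gamma\ge\Gamma_d^\to$, and Step 4 gives the converse.

For the convergence in the undirected case, apply Lemma 7 with $\gamma'=\gamma(A_n)+1/n$. Put $q(i,j)=\mathrm E\{Z_t(i,j)/S_t(i)\}$. Jensen's inequality gives

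$$\gamma't\ge\mathrm E\log S_t(i)+\sum_jq(i,j)(\psi_j-\psi_i).$$

If the $t$-neighbourhoods of $i$ and $j$ are trees, then $q(i,j)=q(j,i)$. These terms cancel on summing over $i$, and the remaining terms contribute $o(N)$. So $t\liminf_n\gamma(A_n)$ is at least the value of $\mathrm E\log S_t$ on the tree. Dividing by $t$ and letting $t\to\infty$ gives $\liminf_n\gamma(A_n)\ge\Gamma_d$.

*Example 3.* First let $\rho=1$. Let $e_j$ be the unit row vectors, and put $y_s=e_iZ_{s-1}G$. Then

$$y_{s+1}=e_iB^sG+\sum_{u=1}^s\sum_jy_u(j)(\epsilon_{ju}-1)\,e_jB^{s-u}G.$$

The terms are orthogonal in $L^2$, so

$$\mathrm E|y_{s+1}|_2^2\le c_s+\sigma^2\sum_{u=1}^sc_{s-u}\mathrm E|y_u|_2^2.$$

Summing over $s$ gives $\mathrm ES_t(i)^2=1+\sigma^2\sum_{s\le t}\mathrm E|y_s|_2^2\le(1-\mathcal R)^{-1}$. For general $\rho$, scaling yields $g_t(2)\le\rho^{2t}/(1-\mathcal R)$.

If $\rho<1$, then $\Gamma<0$ and $\Lambda(2)<0$, so the sequence is uniformly stationary and $\kappa>2$. If $\rho\ge1$, the Paley–Zygmund inequality shows that $\sum_{s\le t}S_s(i)\ge t/2$ with probability at least $(1-\mathcal R)/4$. This excludes uniform stationarity.

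On the $d$-regular tree, $W$ has operator norm $2\sqrt{d-1}/d$ (Kesten, 1959), which is $0.6$ for $d=10$. For the stated proportions, $c_t\le(1.6/7)^2(6.6/7)^{2t}$. These bounds sum to $8/17$.

*Example 4.* Let $\log\epsilon\sim N(-\varsigma^2/2,\varsigma^2)$. Use subscripts $1$ and $2$ for the sparse and the complete market, so that $b=\max(b_1,b_2)$.

Since $\mathrm E\epsilon\log\epsilon=\varsigma^2/2$, the one-day quantity $I_1(i)$ is positive in the sparse market for large $\varsigma$. Then $\sum_jQ_{1,p}(i,j)<\rho^p$ for $p$ slightly below one, so $\inf_{p\le1}b_1(p)<\log\rho$. By Example 1, we can fix the size $N_2$ of the complete market so that its exponent $\gamma_2$ exceeds $\inf_{p\le1}b_1(p)$.

Let $\gamma_2(\eta)$ be this exponent after all innovations are multiplied by $e^\eta$. It is convex in $\eta$ and tends to $\log\beta$ as $\eta\to-\infty$. Also $\gamma_2(0)\ge\mathrm E\log(\beta+\alpha\epsilon)>\log\beta$, so its right derivative at zero is positive.

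Over $t$ days, the rescaled innovations have relative entropy $tN_2\eta^2/(2\varsigma^2)$ with respect to the original ones. A change of measure and Jensen's inequality give, for $p\le1$,

$$\Lambda_2(p)\ge p\gamma_2(\eta)-N_2\eta^2/(2\varsigma^2).$$

Taking $\eta>0$ small shows that $b_2(p)>\gamma_2$ for every $p\in(0,1]$. On the other hand, $b_1(p)\ge\ell+p^{-1}\log2\to\infty$ as $p\downarrow0$. By continuity, $\Gamma>\gamma_2$. Scale $(\alpha,\lambda,\beta)$ so that $\gamma_2<0<\Gamma$. Both markets are then uniformly stationary, and so is their union. ∎
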